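# On the k-Server Theorem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the *work function algorithm* for the $k$-server problem has competitive ratio at most $2k-1$ on every metric space, a theorem of Koutsoupias and Papadimitriou [8]. The proof in fact yields the ratio $k$, which was established recently by Coester, Koutsoupias, and Zbysiński [4]. We keep their idea of encoding work functions by determinants, but we treat a request differently: it becomes an additive *rank-one update* that carries a *prize* equal to the extended cost. The analysis then reduces to two lemmata, each proved by expanding a determinant. It needs no quasiconvexity lemma, no duality lemma, and no minimizers.

## 1 Introduction

In the $k$-server problem, $k\ge 1$ servers move in a metric space $\mathcal M$ with distance $d$. The space may be infinite, and distinct points may be at distance zero. A *configuration* is a multiset of $k$ points. We write $D(X,Y)$ for the cost of a cheapest matching between configurations $X$ and $Y$, and $X-x+y$ for the result of replacing one copy of $x$ in $X$ by $y$. The sum of the $\binom k2$ distances within $X$ is denoted by $C(X)$.

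The servers start at $A_0=\{a_1,\dots,a_k\}$ and receive a sequence of requests $\rho=r_1\dots r_n$. They serve it by visiting configurations $A_1,\dots,A_n$ with $r_t\in A_t$, at cost $\sum_t D(A_{t-1},A_t)$. An on-line algorithm must choose $A_t$ before it sees $r_{t+1}$. It is *$c$-competitive* if, for all $A_0$ and $\rho$, its cost $\mathrm{cost}(A_0,\rho)$ is at most $c$ times the optimal cost $\mathrm{opt}(A_0,\rho)$ plus a term independent of $\rho$.

Manasse, McGeoch, and Sleator [9] showed that deterministic algorithms cannot achieve $c<k$ once there are $k+1$ points at positive distances from each other. They conjectured that $c=k$ is always attainable. The first upper bound for all spaces was found by Fiat, Rabani, and Ravid [5]. Koutsoupias and Papadimitriou [8] then proved that the work function algorithm is $(2k-1)$-competitive. They show that work functions are quasiconvex, deduce a duality lemma about configurations called minimizers, and apply it to a potential. Koutsoupias [6] (see also the survey [7]) gave a simpler proof that dispenses with the potential but still rests on quasiconvexity and duality.

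For thirty years the ratio $k$ was known only in special cases, many of which are treated together in [3]. In September 2026, Coester, Koutsoupias, and Zbysiński [4] proved it in general. They attach a vector to each point so that determinants encode the work function, and they build a potential from products of pairs of these vectors. At each request they change the basis and replace a row. They then bound the change of the potential through three auxiliary matrices and three inequalities between extremal minors, the last of which plays the part of the duality lemma.

In this paper we give a shorter proof of the ratio $k$, and hence of the ratio $2k-1$ (Theorem 1). Our update merely adds a multiple of the requested point's vector to every vector. The multiplier includes a prize for serving the request, and the key choice is to make this prize exactly the *extended cost* of the request. If $S$ is the total extended cost, the proof is a count of prizes:

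- The update has rank one, and a determinant of $k$ vectors collects each prize once (Lemma 1).
- On products of two vectors the update has rank at most $k$, and a determinant of such products collects each prize at most $k$ times (Lemma 2).
- The $(k+1)$-st power of a determinant of the first kind is a determinant of the second kind.

Together these give $(k+1)(S-\mathrm{opt})\le kS+C(A_0)$, which is the required bound on $S$.

Compared with [6, 8], the whole development of quasiconvexity, minimizers, and duality is gone, and elementary linear algebra takes its place. Compared with [4], we need neither the change of basis, nor the rules for extremal minors, nor the auxiliary matrices and their inequalities (Lemmata 2.2, 3.2, and 4.1–4.3 there).

The framework is nevertheless that of [4]. From it we take the encoding by determinants, the products of pairs weighted by distance, the estimates at the initial and final times, and the use of Cramer's rule and the triangle inequality to bound coefficients. The extended cost goes back to Chrobak and Larmore [2], and large prizes on requests appear in the flow formulation of the off-line problem in [1]. What is new is the additive update with the extended cost as its prize, and the rank argument that it allows. We use no result of these papers without proof.

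## 2 The Work Function Algorithm

The material of this section is standard [2, 8]. Fix $A_0$ and $\rho$.

**Definition 1 (Work function)** *For $0\le t\le n$ and a configuration $X$, let $w_t(X)$ be the infimum of the cost of starting at $A_0$, serving $r_1,\dots,r_t$, and then moving to $X$.*

Thus $w_0(X)=D(A_0,X)$ and $\mathrm{opt}(A_0,\rho)=\inf_X w_n(X)$. The definition and the triangle inequality give:

**Fact 1** *We have $w_t(X)\le w_t(Y)+D(Y,X)$. For $t\geq 1$ we also have $w_t(X)\ge w_{t-1}(X)$, with equality if $r_t\in X$.*

In a schedule that ends at $X$, the server that serves $r_t$ goes on to some $x\in X$. The other servers may as well reach their final positions before $r_t$ is served. Therefore:

**Fact 2** *For $t\ge1$,*
$$w_t(X)=\min_{x\in X}\{w_{t-1}(X-x+r_t)+d(r_t,x)\}.$$
*If $r_t\in X$, the minimum is attained at $x=r_t$.*

**Definition 2 (Work Function Algorithm)** *At time $t$, move to a configuration $A_t\ni r_t$ that minimizes $w_t(A_t)+D(A_{t-1},A_t)$, breaking ties arbitrarily.*

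The quantity being minimized is at least $w_t(A_{t-1})$ by Fact 1. Some configuration $A_{t-1}-x+r_t$ achieves this value, by Facts 1 and 2. Hence
$$D(A_{t-1},A_t)=w_t(A_{t-1})-w_t(A_t). \tag{1}$$

Fix a run $A_0,\dots,A_n$ of the algorithm and an arbitrary configuration $B=\{b_1,\dots,b_k\}$, to be thought of as the final off-line configuration. Let $P$ be the disjoint union of $A_0,\dots,A_n,B$, with repeated points kept as distinct elements at distance zero. Then $P$ is a finite set, and we regard $r_t$ as an element of $A_t\subseteq P$. From now on, $X$ ranges over the $k$-element subsets of $P$.

**Definition 3 (Extended cost)** *The extended cost of request $t$ is*
$$e_t=\max_X\{w_t(X)-w_{t-1}(X)\}\ \ge 0.$$
*We put $S_t=e_1+\dots+e_t$, with $S_0=0$.*

By (1), the $t$-th move costs at most $e_t+w_{t-1}(A_{t-1})-w_t(A_t)$. We sum over $t$ and use $w_0(A_0)=0$ and $w_n(A_n)\ge \mathrm{opt}(A_0,\rho)$ to obtain:

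**Fact 3** $\mathrm{cost}(A_0,\rho)+\mathrm{opt}(A_0,\rho)\le S_n$.

## 3 Prizes and Determinants

Imagine that the off-line servers may skip requests, but earn a prize $e_t$ if they serve $r_t$. This prize is just large enough that skipping never helps. The best profit of a schedule that is at $X$ after time $t$ is therefore $S_t-w_t(X)$. We shall express this profit as the degree of a determinant.

For $x\in P$, $1\le i\le k$, and $1\le t\le n$, take independent indeterminates $\alpha_{i,x}$ and $z_{t,x}$, and assign them the real *degrees*
$$\deg\alpha_{i,x}=-d(a_i,x),\qquad \deg z_{t,x}=e_t-d(r_t,x).$$
The degree of a monomial is the sum of the degrees of its factors. The degree of a polynomial over $\mathbb Q$ is the largest degree of its monomials, with $\deg 0=-\infty$. As with ordinary degrees,
$$\deg(fg)=\deg f+\deg g,\qquad \deg(f+g)\le\max\{\deg f,\deg g\}.$$
The first rule holds because the top-degree parts of two nonzero polynomials have a nonzero product. Setting $\deg(f/g)=\deg f-\deg g$ extends both rules to the field $K$ of rational functions in these indeterminates.

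**Definition 4** *For $x\in P$, define linear forms over $K$ in $k$ further variables $\xi_1,\dots,\xi_k$ by*
$$v^0_x=\sum_{i=1}^k\alpha_{i,x}\,\xi_i,\qquad v^t_x=v^{t-1}_x+z_{t,x}\,v^{t-1}_{r_t}. \tag{2}$$
*Let $[X]_t$ be the $k\times k$ determinant whose columns are the coefficient vectors of $v^t_x$, $x\in X$.*

The order of the columns affects only the sign. We use the same notation for a list of $k$ elements with a repetition, whose determinant is zero.

**Lemma 1** *For all $t$ and $X$, $\ \deg\,[X]_t=S_t-w_t(X)$.*

**Proof.** We proceed by induction on $t$. The determinant $[X]_0$ has one monomial for each matching between $A_0$ and $X$, and the degree of this monomial is minus the cost of the matching. So $\deg[X]_0=-D(A_0,X)=-w_0(X)$.

For $t\ge1$, write $r=r_t$ and expand $[X]_t$ by (2), using linearity in each column. Terms in which two columns are multiples of $v^{t-1}_r$ vanish, and there remains
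$$[X]_t=[X]_{t-1}+\sum_{x\in X}\pm\, z_{t,x}\,[X-x+r]_{t-1}.$$
The determinants on the right are polynomials that contain no $z_{t,x}$. Hence different terms share no monomial, and nothing cancels. By induction and Fact 2, the sum over $x$ has degree
$$\max_{x\in X}\{e_t-d(r,x)+S_{t-1}-w_{t-1}(X-x+r)\}=S_t-w_t(X).$$
(If $r\in X$, only the term $x=r$ is nonzero, and it attains this maximum.) The remaining term $[X]_{t-1}$ has degree $S_{t-1}-w_{t-1}(X)$, which is at most $S_t-w_t(X)$ by the definition of $e_t$. □

## 4 An Invariant for $k$-Competitiveness

Quadratic forms in $\xi_1,\dots,\xi_k$ make up a space of dimension $N=k(k+1)/2$, with basis $\xi_i\xi_j$, $i\le j$. Let $E$ be any list of $N$ pairs $(x,y)\in P\times P$. We write $\langle E\rangle_t$ for the $N\times N$ determinant whose columns are the coefficient vectors of the products $v^t_xv^t_y$, $(x,y)\in E$. We write $d(E)$ for the sum of $d(x,y)$ over the list.

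**Lemma 2** *For all $t$ and $E$, $\ \deg\,\langle E\rangle_t+d(E)\le kS_t+C(A_0)$.*

**Proof.** We again proceed by induction on $t$. The coefficient of $\xi_i\xi_j$ in $v^0_xv^0_y$ involves only the monomials $\alpha_{i,x}\alpha_{j,y}$ and $\alpha_{j,x}\alpha_{i,y}$. By the triangle inequality, its degree is at most $d(a_i,a_j)-d(x,y)$. Each term of a determinant uses every row and every column once, so $\deg\langle E\rangle_0\le C(A_0)-d(E)$.

For $t\ge1$, abbreviate $r=r_t$, $e=e_t$, $z_x=z_{t,x}$, and $v_x=v_x^{t-1}$. Choose $X$ with $w_t(X)-w_{t-1}(X)=e$. Since $[X]_{t-1}\ne0$ by Lemma 1, Cramer's rule gives
$$v_r=\sum_{u\in X}c_uv_u,\qquad c_u=\pm\frac{[X-u+r]_{t-1}}{[X]_{t-1}}.$$
By Lemma 1 and Fact 2, every nonzero $c_u$ satisfies
$$\begin{aligned}\deg c_u&=w_{t-1}(X)-w_{t-1}(X-u+r)\\&\le w_{t-1}(X)-w_t(X)+d(r,u)\;=\;d(r,u)-e.\end{aligned}$$

Now multiply out a column of $\langle E\rangle_t$, and substitute the expression for $v_r$ into one factor of $v_r^2$:
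$$v^t_xv^t_y=v_xv_y+z_x\,v_rv_y+z_y\,v_rv_x+\sum_{u\in X}z_xz_yc_u\,v_rv_u. \tag{3}$$
Every term after the first has the form $\gamma\,v_rv_u$, where $u\in P$ and
$$\deg\gamma+d(x,y)\le e+d(r,u). \tag{4}$$
Indeed, for $\gamma=z_x$ and $u=y$, this is the triangle inequality $d(x,y)\le d(r,x)+d(r,y)$. The case $\gamma=z_y$, $u=x$ is symmetric. For $\gamma=z_xz_yc_u$, the same triangle inequality gives $\deg(z_xz_y)+d(x,y)\le 2e$, and we add the bound on $\deg c_u$.

Expand $\langle E\rangle_t$ by (3), using linearity in each column. The result is a sum of terms
$$T=\gamma_1\cdots\gamma_m\,\langle E'\rangle_{t-1},$$
where $E'$ is obtained from $E$ by replacing $m$ of its pairs with pairs of the form $(r,u)$. The columns of these $m$ pairs lie in the space $\{v_r\ell:\ell\text{ a linear form}\}$, whose dimension is at most $k$. So $T=0$ unless $m\le k$. For $m\le k$, adding the $m$ inequalities (4) and using $e\ge0$ and the induction hypothesis, we get
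$$\begin{aligned}\deg T+d(E)&\le me+\deg\langle E'\rangle_{t-1}+d(E')\\&\le ke+kS_{t-1}+C(A_0)\;=\;kS_t+C(A_0).\end{aligned}$$
The bound holds for every term $T$, and hence for their sum. □

It remains to compare the two lemmata.

**Theorem 1** *On every metric space, for every $k\ge1$, $A_0$, and $\rho$, and with any tie-breaking, the work function algorithm satisfies*
$$\mathrm{cost}(A_0,\rho)\le k\cdot\mathrm{opt}(A_0,\rho)+C(A_0).$$
*In particular, its competitive ratio is at most $k$, and so at most $2k-1$.*

**Proof.** Let $E$ consist of the $N$ pairs $(b_i,b_j)$, $i\le j$. We use the classical identity
$$\langle E\rangle_n=\pm\,[B]_n^{\,k+1}. \tag{5}$$
To verify it, note that, up to sign, $[B]_n$ is the determinant of the substitution $\xi_i\mapsto v^n_{b_i}$ acting on linear forms, and $\langle E\rangle_n$ is its determinant acting on quadratic forms. Over the algebraic closure of $K$, the first action is triangular in some basis $\eta_1,\dots,\eta_k$, with diagonal entries $\lambda_i$. The second is then triangular in the basis $\eta_i\eta_j$, $i\le j$, ordered by $i+j$, with diagonal entries $\lambda_i\lambda_j$. Each $\lambda_i$ occurs $k+1$ times in the product of these entries, which proves (5).

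Taking degrees in (5) and applying Lemmata 1 and 2, we find
$$(k+1)\bigl(S_n-w_n(B)\bigr)=\deg\langle E\rangle_n\le kS_n+C(A_0).$$
Thus $S_n\le(k+1)w_n(B)+C(A_0)$, and Fact 3 gives
$$\mathrm{cost}(A_0,\rho)+\mathrm{opt}(A_0,\rho)\le(k+1)\,w_n(B)+C(A_0).$$
The configuration $B$ was arbitrary, and $\inf_B w_n(B)=\mathrm{opt}(A_0,\rho)$. The theorem follows. □

## 5 Research Directions

Theorem 1 concerns only sums of distances, and one would like to prove it by rearranging schedules, as quasiconvexity does for the ratio $2k-1$. Lemma 1 already has a meaning in terms of schedules. For Lemma 2, the obstacle is the bound $m\le k$, which comes from linear dependence among quadratic forms. We do not know a combinatorial substitute for it.

The update (2) is naturally suited to requests that may be declined. We used only prizes so large that declining never pays. It would be interesting to know what the same count gives for server problems in which the prizes, or penalties, are part of the input.
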